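\documentclass[11pt]{article}
\usepackage{fullpage,times,parskip,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\hR}{\hat R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Minimax Confidence Intervals of Off-policy Evaluation:\\ Second-Order Primal and Dual Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy evaluation (OPE) infers the expected reward of a policy from data logged under other policies. When the Q-function lies in a kernel ball, the primal-dual method of Feng, Tang, Zhang and Liu (2021) gives confidence intervals that remain correct under arbitrary adaptive logging. Their length contains a term $\|\omega\|_{\cH}\,n^{-1/2}$, where $\omega$ is a weight function, such as the density ratio, and $\cH$ is a reproducing kernel Hilbert space. We show that this term is suboptimal and determine what should replace it. We construct an interval with the same coverage guarantee whose length, on independent or geometrically mixing data, involves only $\|\omega\|_{\cH}^{1/2}$ at order $n^{-1/2}$. The full norm appears at order $n^{-3/4}$. The result holds for all bounded kernels and all sampling distributions, and the endpoints are computed by semidefinite programs. A lower bound shows that the joint dependence on the sample size, the radius of the Q-function class and the norms of the weight is optimal up to logarithmic factors.
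\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks how well a target policy would perform, using only transitions logged under other policies. Before acting on such an estimate, one wants an error bar that is correct at the sample size in hand. It should stay correct when the logging rule is unknown and reacts to earlier outcomes.

\citet{feng21} gave such an error bar for infinite-horizon problems. Suppose that the Q-function lies in a ball $\cQ$ of radius $B$ in a reproducing kernel Hilbert space (RKHS). Their main theorem attaches an interval to every weight function $\omega$ in a second RKHS $\cH$. For $n$ independent draws from a distribution $\mu$, its length is at most of order
\begin{equation}\label{eq:old}
I_\cQ(\omega;\mu)+\frac{B\|\omega\|_2}{n^{1/2}}+\frac{\|\omega\|_\cH}{n^{1/2}}.
\end{equation}
Here $\|\cdot\|_2$ is the $L^2(\mu)$ norm, and $I_\cQ$ is an imbalance that vanishes at the true density ratio. The last term is the weak point. The RKHS norm measures roughness, and it can be very large even for a bounded density ratio.

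In this work we keep the assumptions and the coverage guarantee, and reduce the length, up to logarithms, to
\begin{equation}\label{eq:new}
I_\cQ(\omega;\mu)+\frac{B\|\omega\|_2}{n^{1/2}}
+\frac{(B\|\omega\|_2\|\omega\|_\cH)^{1/2}}{n^{1/2}}
+\frac{B^{1/2}\|\omega\|_\cH}{n^{3/4}}.
\end{equation}
No eigenvalue decay, Bellman completeness or lower bound on the sampling density is assumed, and the norms of $\omega$ need not be known. We prove that each of the three statistical terms in \eqref{eq:new} is necessary. We also give an example in which the earlier interval has constant length for every choice of its kernel, while ours has length $\tilde O(n^{-1/4})$.

The construction has two parts. First, the squared kernel Bellman loss is replaced by a product of residual averages from different blocks of data. This is a familiar device in testing, but a rich class $\cQ$ can defeat it by fitting the noise. Second, we shrink the kernel in the directions that $\cQ$ can fit, and treat those directions with a learned weight function. Both steps are arranged so that the resulting loss has a martingale bound.

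\paragraph{Outline}
Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:related} surveys earlier work. Section~\ref{sec:first} recalls the first-order bound and exhibits its limitation. The new loss is studied in Section~\ref{sec:loss}. Section~\ref{sec:main} contains the main theorem and the lower bound. Proofs are collected in the Appendix.

\section{Background, Assumptions, Problem Setting}\label{sec:setting}

We consider a Markov decision process with discount factor $\gamma\in(0,1)$, a known initial distribution and a known target policy $\pi$. Write $x=(s,a)$ for a state-action pair. Let $P_\pi(\cdot\mid x)$ be the unknown law of the reward $r$ and the next pair $x'=(s',a')$, where $a'\sim\pi(\cdot\mid s')$. Let $J(q)$ be the mean of a function $q$ at the initial state-action pair. The expected discounted reward of $\pi$ is $J_*=J(q_*)$, where $q_*$ is its Q-function. The Bellman residual at a transition $z=(x,r,x')$ is
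\[
\hR q(z)=q(x)-\gamma q(x')-r .
\]
Rewards satisfy $|r|\le r_{\max}$, and we choose units so that $2r_{\max}/(1-\gamma)=1$. Then $|\hR q_*|\le1$, and $\hR q_*$ has mean zero given $x$.

\begin{ass}[Data]\label{ass:data}
We observe $z_i=(x_i,r_i,x_i')$ for $i=1,\dots,n$, where $n\ge4$. Given $z_1,\dots,z_{i-1}$ and $x_i$, the pair $(r_i,x_i')$ has law $P_\pi(\cdot\mid x_i)$.
\end{ass}

\begin{ass}[Function classes]\label{ass:class}
The kernels $k,\tilde k$ are measurable and bounded by $1$, with separable RKHSs $\cH,\tilde\cH$ and canonical feature maps $\phi,\tilde\phi$. For a known $B\ge1$, we have $q_*\in\cQ:=\{q:\|q\|_{\tilde\cH}\le B\}$.
\end{ass}

This is the setting of Algorithm~1 of \citet{feng21}. Nothing is assumed about how the $x_i$ are chosen, or about the density ratio.

\paragraph{Goal}
An interval is \emph{correct} if it contains $J_*$ with probability at least $1-\delta$ whenever both assumptions hold. Assumption~\ref{ass:data} allows uninformative data, so an a priori bound on length needs a sampling model. We seek a correct interval that is as short as possible when the $z_i$ are i.i.d.\ from an unknown law $\mu$, or form a mixing sequence with marginal $\mu$.

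\paragraph{Notation}
The imbalance of a weight $\omega$ under a law $\mu$ of transitions is
\[
I_\cQ(\omega;\mu)=\sup_{q\in\cQ}\big\{J(q)+\E_\mu[\omega(x)(\gamma q(x')-q(x))]\big\}.
\]
It is zero at the ratio $\omega_*$ of the unnormalized discounted visitation measure of $\pi$ to the law of $x$ under $\mu$, if that ratio exists. The empirical law of the data is $\hat D_n$. For vectors $u,v$, the operator $u\otimes v$ maps $g$ to $\ip{v,g}u$. Operator and Hilbert--Schmidt norms are written $\|\cdot\|$ and $\|\cdot\|_\HS$. The symbols $c,c_0,c_1,\dots$ denote absolute constants, and $\lesssim$ hides only absolute constants. Throughout,
\[
L=10\log(n/\delta),\qquad N=\lfloor n/4\rfloor .
\]

\section{Related Work}\label{sec:related}

\paragraph{Non-asymptotic Intervals for OPE}
The kernel Bellman loss is due to \citet{feng19}. \citet{feng20} used it for intervals with a threshold of order $n^{-1/4}$, which \citet{feng21} lowered to $n^{-1/2}$. The duality between values and weights is developed in \citet{tang20} and \citet{jiang20}.

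\citet{zanette22} self-normalize the weighted residuals, with a threshold governed by the metric entropy of the value and test classes. For classes of dimensions $d\le m$, their threshold is of order $\sqrt{m/n}$ up to logarithms. The corresponding quantity in Theorem~\ref{thm:main}(ii) is $(dm)^{1/4}/\sqrt n$, with $d$ and $m$ measured by leverage. \citet{zhou23} treat general weight classes and add a penalty for distribution shift. Their basic error bar also grows like the square root of the dimension of the weight class.

\paragraph{Point Estimation}
For linear OPE, \citet{amortila26} obtain a dimension-free leading term. Its burn-in and remainder depend on the dimension and on a smallest singular value. \citet{mou23} give instance-optimal kernel estimators for the one-step problem, in which no transition operator has to be learned.

\paragraph{Many Weak Instruments}
The Bellman equation is an instrumental variable model, and removing diagonal terms by sample splitting goes back at least to \citet{angrist95}. \citet{mikusheva22} identify, asymptotically, the $\sqrt m$ threshold on instrument strength for $m$ instruments and a scalar parameter. \citet{bibaut24} and \citet{laan25} develop nonparametric jackknife estimators for discrete instruments, with asymptotic inference. We use the same bias removal, with two infinite-dimensional classes and finite-sample coverage under adaptive logging.

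\paragraph{Distribution Testing}
The exponent $3/4$ is familiar from closeness testing of discrete distributions \citep{chan14}. The three terms in \eqref{eq:new} have the shape of the high-probability rate of \citet{dgkpp21}, with $B^2$ in the role of the logarithm of the inverse error probability. Our whitening step is an analogue of flattening \citep{dk16} and of spectral regularization \citep{hagrass24}. Betting on a witness learned from past data follows \citet{shekhar23}, and hiding light cells among heavy ones in the lower bound follows \citet{batu13}. The new steps here are those that invert such a test over a whole RKHS ball, tolerate imbalance, and retain the rate after Lagrangian relaxation.

\section{The First-Order Bound and Its Limitation}\label{sec:first}

Let $\varepsilon_n=\sqrt{2\log(2/\delta)/n}$. The primal interval of \citet{feng21} is the range of $J(q)$ over those $q\in\cQ$ whose kernel Bellman loss satisfies
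\begin{equation}\label{eq:kbl}
\Big\|\frac1n\sum_{i=1}^n\hR q(z_i)\,\phi(x_i)\Big\|_\cH\le\varepsilon_n .
\end{equation}

\begin{thm}[\citealp{feng21}, Sections 5 and 6]\label{thm:source}
The primal interval is correct. For every $\omega\in\cH$, it is contained in the dual interval
\[
\E_{\hat D_n}[\omega(x)r]\ \pm\ \big(I_\cQ(\omega;\hat D_n)+\varepsilon_n\|\omega\|_\cH\big).
\]
\end{thm}

For i.i.d.\ data, $\E\, I_\cQ(\omega;\hat D_n)\le I_\cQ(\omega;\mu)+2B\|\omega\|_2/\sqrt n$, which gives \eqref{eq:old}. The next example, adapted from the planted subset construction of \citet{foster22}, shows that neither a sharper analysis nor a better kernel repairs the last term.

\begin{pro}\label{pro:example}
For every even $n$, there is a family of i.i.d.\ problems with a common class $\cQ$ of radius $B=1$ such that:
\begin{enumerate}
\item[(i)] for $k(x,\bar x)=\mathbf 1\{x=\bar x\}$, every member has $\|\omega_*\|_\infty\le3$ and $\|\omega_*\|_\cH\le3\sqrt n$;
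\item[(ii)] whichever kernel bounded by $1$ is used in \eqref{eq:kbl}, there is a member on which the primal interval has length at least $1/4$ with probability at least $15/16$.
\end{enumerate}
\end{pro}

\section{Concentration Inequalities of Cross Bellman Loss}\label{sec:loss}

Split the first $4N$ transitions, in time order, into blocks $0,1,2,3$ of size $N$, and write $\hE_j$ for the average over block $j$. Let $\mathcal T$ be the set of triples $(d,m,\lambda)$ such that $d$, $m$ and $1/\lambda$ are powers of two in $[1,n]$ and $d\le m$. Fix such a triple and put
\[
\rho=(dm)^{1/4}\sqrt{L/N},\qquad \eta=\sqrt{d/m}.
\]

\paragraph{Whitening}
In the Hilbert space $\tilde\cH\oplus\mathbb R$, let $\psi(z)=\big(B(\tilde\phi(x)-\gamma\tilde\phi(x')),\,-r\big)$. Let $\tilde\phi_0$ be the mean of $\tilde\phi$ at the initial pair. Using block $0$, define
\begin{gather*}
\Phi=(\hE_0[\phi\otimes\phi]+\lambda\Id)^{-1/2}\phi,\qquad
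\Gamma=\hE_0[\psi\otimes\psi]+\Id,\qquad \Psi=\Gamma^{-1/2}\psi,\\
\theta_q=\Gamma^{1/2}(q/B,\,1),\qquad \ell=\Gamma^{-1/2}(B\tilde\phi_0,\,0),\qquad e=\Gamma^{-1/2}(0,\,1).
\end{gather*}
For every $q\in\tilde\cH$, we then have
\begin{equation}\label{eq:coords}
\ip{\Psi,\theta_q}=\hR q,\quad \ip{\ell,\theta_q}=J(q),\quad \ip{e,\theta_q}=1,\quad
\|\theta_q\|^2=1+\frac{\|q\|_{\tilde\cH}^2}{B^2}+\hE_0[(\hR q)^2].
\end{equation}

\paragraph{Learning a Kernel and a Weight}
Let $U_j=\hE_j[\Phi\otimes\Psi]$, so that $U_j\theta_q=\hE_j[\Phi\,\hR q]$. Let $\Pi$ be the orthogonal projection onto $e^\perp$. Using block $1$, define
\[
S=U_1\Pi,\qquad M=(\Id+\rho^{-2}SS^*)^{-1},\qquad
\hat w=\rho^{-2}MS\ell,\qquad \hat\omega(x)=\ip{\hat w,\Phi(x)}.
\]
The operator $M$ damps the directions in which a change of $q$ moves the residual average. The weight $\hat\omega$ balances those directions, because
\begin{equation}\label{eq:ridge}
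\hat w=\arg\min_{u\in\cH}\ \|S^*u-\Pi\ell\|^2+\rho^2\|u\|^2 .
\end{equation}
It gives a doubly robust estimate and an error bar,
\[
\hat J(q)=J(q)-\hE_2[\hat\omega\,\hR q],\qquad
\hat\tau=\sqrt{\frac LN}\Big(\|\hat w\|+\frac{\hE_2[\hat\omega^2]}{2\|\hat w\|}\Big),
\]
with $\hat\tau=0$ if $\hat w=0$.

\paragraph{The Loss}
Each candidate $q$ is tested on blocks $2$ and $3$ against witnesses built from earlier blocks:
\[
h_2^q(x)=-\ip{MS\theta_q,\Phi(x)},\qquad h_3^q(x)=\ip{M(U_2-S)\theta_q,\Phi(x)}.
\]
The \emph{cross Bellman loss} is the quadratic function
\begin{equation}\label{eq:G}
G(q)=\sum_{j=2}^3\hE_j\Big[h_j^q\,\hR q-\frac\eta2(h_j^q)^2\Big].
\end{equation}
It is small at $q_*$ under any logging rule.

\begin{thm}\label{thm:valid}
Under Assumptions~\ref{ass:data} and~\ref{ass:class}, with probability at least $1-\delta/2$, every triple in $\mathcal T$ satisfies
\[
G(q_*)\le\rho^2/d\qquad\text{and}\qquad|\hat J(q_*)-J_*|\le\hat\tau .
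\]
\end{thm}

To describe the loss at other $q$, suppose the data are i.i.d.\ from $\mu$. Call a triple \emph{admissible} if $256\,mL\le N$ and, $\mu$-almost surely,
\begin{equation}\label{eq:lev}
\ip{\psi,(\E_\mu[\psi\otimes\psi]+\Id)^{-1}\psi}\le d,\qquad
\ip{\phi,(\E_\mu[\phi\otimes\phi]+\lambda\Id)^{-1}\phi}\le m .
\end{equation}
Thus $d$ and $m$ bound the leverages of the two feature maps. Since $\|\psi\|^2\le5B^2$ and $\|\phi\|\le1$, condition \eqref{eq:lev} holds for every $\mu$ once $d\ge5B^2$ and $m\ge1/\lambda$. Put $U=\E_\mu[\Phi\otimes\Psi]$ and $Y=U-S$.

\begin{thm}\label{thm:power}
Suppose in addition that the data are i.i.d.\ and the triple is admissible. With probability at least $1-\delta$, there are numbers $p_i\ge0$ with $\sum_ip_i\le7$ such that, for all $q\in\tilde\cH$,
\begin{equation}\label{eq:power}
G(q)\ge\|M^{1/2}Y\theta_q\|^2-c\rho^2\,\Omega(q),\qquad
\Omega(q):=1+\frac{\|q\|_{\tilde\cH}^2}{B^2}+\sum_{i=1}^np_i\,\hR q(z_i)^2\ \ge\ \|\theta_q\|^2 .
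\end{equation}
\end{thm}

The reason for subtracting $S$ is that $MY$ is only as large as the sampling noise, although $U$ may be of order one. This limits how much noise a candidate $q$ can cancel.

\section{Second-Order Primal-Dual Confidence Bounds}\label{sec:main}

\subsection{The Primal Bound}

On the event of Theorem~\ref{thm:valid}, the function $q_*$ belongs to
\[
\hat\cQ=\big\{q\in\cQ:\ G(q)\le\rho^2/d,\quad \hR q(z_i)^2\le1\ \text{ for all } i\big\},
\]
and $J_*$ lies between $\inf_{\hat\cQ}\hat J-\hat\tau$ and $\sup_{\hat\cQ}\hat J+\hat\tau$. These programs are nonconvex in general. However, \eqref{eq:power} holds on all of $\tilde\cH$, and $\Omega$ is a combination of the constraint functions. The Lagrangian relaxation will therefore be tight enough.

\subsection{The Dual Bound}

For nonnegative multipliers $\nu=(\alpha,\beta,\nu_1,\dots,\nu_n)$, define
\begin{gather*}
\pen_\nu(q)=\alpha\Big(G(q)-\frac{\rho^2}d\Big)+\beta\Big(\frac{\|q\|_{\tilde\cH}^2}{B^2}-1\Big)+\sum_{i=1}^n\nu_i\big(\hR q(z_i)^2-1\big),\\
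\hat F^+(\nu)=\sup_{q\in\tilde\cH}\{\hat J(q)-\pen_\nu(q)\}+\hat\tau,\qquad
\hat F^-(\nu)=\inf_{q\in\tilde\cH}\{\hat J(q)+\pen_\nu(q)\}-\hat\tau .
\end{gather*}

\begin{center}
\fbox{\parbox{0.93\linewidth}{\textbf{Algorithm 1.} For each triple in $\mathcal T$, form the interval $[\sup_\nu\hat F^-(\nu),\ \inf_\nu\hat F^+(\nu)]$. Output the intersection $\hat{\mathcal C}$ of these intervals and the primal interval of Theorem~\ref{thm:source} at level $\delta/2$.}}
\end{center}

Write $|\hat{\mathcal C}|$ for the length of the output, taken to be zero if it is empty.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:class} hold.
\begin{enumerate}
\item[(i)] The output is correct: $\Pr(J_*\in\hat{\mathcal C})\ge1-\delta$.
\item[(ii)] Let the data be i.i.d.\ from $\mu$. For each $\omega\in\cH$ and each admissible triple, with probability at least $1-\delta$,
\[
|\hat{\mathcal C}|\lesssim I_\cQ(\omega;\mu)+(dm)^{1/4}\sqrt{\frac Ln}\,\big(\|\omega\|_2+\sqrt\lambda\,\|\omega\|_\cH\big).
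\]
\item[(iii)] Let the data be i.i.d.\ from $\mu$, and let $n\ge c_0B^2L$. For each $\omega\in\cH$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
|\hat{\mathcal C}|\lesssim I_\cQ(\omega;\mu)
+\Big(B\|\omega\|_2+\sqrt{B\|\omega\|_2\|\omega\|_\cH}\Big)\Big(\frac Ln\Big)^{1/2}
+\sqrt B\,\|\omega\|_\cH\Big(\frac Ln\Big)^{3/4}.
\end{equation}
\end{enumerate}
\end{thm}

\paragraph{Comparison of Lengths}
On every dataset, $\hat{\mathcal C}$ lies inside all the intervals of Theorem~\ref{thm:source} at level $\delta/2$. On the family of Proposition~\ref{pro:example}, it has length $O(L^{3/4}n^{-1/4})$ with probability $1-\delta$. More generally, suppose $\|\omega_*\|_2=O(1)$ and $\|\omega_*\|_\cH\le C$. Up to logarithms, the sample size sufficient for length $\epsilon\le1$ drops from
\[
\frac{B^2+C^2}{\epsilon^2}\qquad\text{to}\qquad
\frac{B^2+BC}{\epsilon^2}+\frac{B^{2/3}C^{4/3}}{\epsilon^{4/3}} .
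\]
For a fixed weight the order in $n$ is still $n^{-1/2}$. The gain is in the cost of a rough weight.

\paragraph{Computation}
The functions $G$ and $\hat J$ depend on $q$ only through $J(q)$ and the residuals $\hR q(z_i)$. Hence $q$ may be restricted to the span of $\tilde\phi_0$ and the vectors $\tilde\phi(x_i),\tilde\phi(x_i')$, and all coefficients are obtained from Gram matrices. The condition $\hat F^+(\nu)\le t$ says that a quadratic polynomial, with coefficients affine in $(t,\nu)$, is nonnegative. This is a linear matrix inequality of size at most $2n+2$, and the same holds for $\hat F^-$. Each of the $O(\log^3n)$ triples thus requires two semidefinite programs. Any feasible multipliers give a correct bound, so they need not be solved exactly.

\paragraph{Dependent Data}
The subsequence $z_s,z_{2s},\dots$ satisfies Assumption~\ref{ass:data}, by the tower property. Run Algorithm~1 on it at level $\delta/n$, for each power of two $s\le n/4$, and intersect the outputs. The result is correct by a union bound.

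If $(z_i)$ is stationary with marginal $\mu$ and $\beta$-mixing coefficients $\beta_{\rm mix}(s)$, the subsequence is within total variation $n\beta_{\rm mix}(s)$ of an i.i.d.\ sample. Parts (ii) and (iii) then hold with sample size $\lfloor n/s\rfloor$, with $L$ at most doubled, and with probability at least $1-\delta-n\beta_{\rm mix}(s)$. Geometric mixing therefore reduces the effective sample size by the mixing time and a logarithm. The mixing time need not be known.

\subsection{A Matching Lower Bound}

\begin{thm}\label{thm:lower}
Let $\gamma=1/2$, $\delta\le0.1$, $n\ge200$, $B\ge1$ and $1\le C_2\le C_\cH$. There are a state space with one action, an initial state and kernels $k,\tilde k$ with the following property. For every correct interval, possibly randomized, there are a model with $q_*\in\cQ$, a law $\mu$ and a weight $\omega$ satisfying
\[
I_\cQ(\omega;\mu)=0,\qquad\|\omega\|_2\le C_2,\qquad\|\omega\|_\cH\le C_\cH,
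\]
such that, on i.i.d.\ data from $\mu$, with probability at least $1/4$ the length is at least
\[
\frac{c}{\sqrt{\log(2B)}}\ \min\Big\{1,\ \frac{BC_2}{n^{1/2}}+\frac{\sqrt{BC_2C_\cH}}{n^{1/2}}+\frac{\sqrt B\,C_\cH}{n^{3/4}}\Big\}.
\]
\end{thm}

The trivial interval has length $1$, and it is optimal up to logarithms when $n<c_0B^2L$. Theorems~\ref{thm:main} and~\ref{thm:lower} therefore determine the minimax length, up to logarithms, throughout this range of parameters. The statement is a worst case over kernels and over balancing weights, which are the objects that appear in Theorem~\ref{thm:source}. The hard weights are not true density ratios. The proof uses correctness under fixed designs, which Assumption~\ref{ass:data} includes.

\section{Conclusion and Future Directions}

A second-order Bellman loss lowers the cost of rough weights in kernel confidence intervals to its minimax order, and keeps coverage under arbitrary logging. Several questions remain. Logarithmic factors separate our upper and lower bounds, and we have not optimized constants or run experiments. We use only the range of the Bellman residual, so a bound that adapts to its variance could improve the dependence on the horizon. It would also be useful to treat classes $\cQ$ that are not Hilbert balls.

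\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of the Martingale Bound in Theorem~\ref{thm:valid}}

Let $\xi_i=\hR q_*(z_i)$. It lies in $[-1,1]$ and has mean zero given $(z_1,\dots,z_{i-1},x_i)$. If each $g_i$ is a function of these conditioning variables, Hoeffding's lemma and the tower property give
\[
\E\exp\Big(\sum_i\big(g_i\xi_i-g_i^2/2\big)\Big)\le1 .
\]
So the exponent exceeds $L$ with probability at most $e^{-L}$.

The witness $h_j^{q_*}$ depends only on the blocks before $j$. Take $g_i=\eta h_j^{q_*}(x_i)$ on blocks $j=2,3$, and zero elsewhere. The exponent is $\eta NG(q_*)$, and $L/(\eta N)=\rho^2/d$. This gives the first bound.

If $\hat w\ne0$, take $g_i=\pm\sqrt{L/N}\,\hat\omega(x_i)/\|\hat w\|$ on block $2$, and zero elsewhere. This gives $|\hE_2[\hat\omega\,\hR q_*]|\le\hat\tau$, which is the second bound. It is trivial if $\hat w=0$. The total failure probability is at most $3|\mathcal T|e^{-L}\le3n^3(\delta/n)^{10}\le\delta/2$. \qed

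\section{Proof of Theorem~\ref{thm:power}}\label{app:power}

Fix an admissible triple. Put $Z_j=U_j-U$, $\rho_d=\sqrt{dL/N}$ and $\rho_m=\sqrt{mL/N}$. Then
\[
\rho_d\le\rho\le\rho_m\le1/16,\qquad \rho^2=\rho_d\rho_m=\eta\rho_m^2 .
\]

\begin{lem}\label{lem:bern}
Let $X=X(z)$ be a Hilbert--Schmidt operator between separable Hilbert spaces. Suppose $\|X\|_\HS\le2\sigma\sqrt m$ almost surely, and $\|\E_\mu XX^*\|,\|\E_\mu X^*X\|\le\sigma^2$. Then, with probability at least $1-36me^{-L}$,
\[
\|\hE_jX-\E_\mu X\|\le4\sigma\sqrt{L/N}.
\]
For a vector $X$, viewed as an operator on $\mathbb R$, the variance condition is $\E_\mu\|X\|^2\le\sigma^2$.
\end{lem}

\begin{proof}
We use \citet[Theorem 7.3.1]{tropp15}. Let $Z$ be a sum of independent centered matrices of norm at most $b$. Let $V_1\succeq\E ZZ^*$, $V_2\succeq\E Z^*Z$ and $v=\max(\|V_1\|,\|V_2\|)$. That theorem states that, for $t\ge\sqrt v+b/3$,
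\[
\Pr(\|Z\|\ge t)\le\frac{4(\operatorname{tr}V_1+\operatorname{tr}V_2)}{v}\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).
\]
Assume $\sigma>0$. Take $b=4\sigma\sqrt m$, $V_1=N(\E_\mu XX^*+\sigma^2u\otimes u)$ for a unit vector $u$, and $V_2=N\E_\mu X^*X$. Then $N\sigma^2\le v\le2N\sigma^2$, and the prefactor is at most $36m$. Since $mL\le N$, the value $t=4\sigma\sqrt{NL}$ is allowed and makes the exponent at most $-L$. In infinite dimension, apply this to finite-dimensional compressions of $X$, which inherit the hypotheses, and pass to the limit.
\end{proof}

This appendix and the next use the lemma fourteen times in all, each time conditionally on the earlier blocks. The total failure probability is at most $14\cdot36\,n(\delta/n)^{10}\le\delta$. We work on the event that all fourteen applications succeed.

\paragraph{Step 1: Whitening}
Let $\Sigma=\E_\mu[\phi\otimes\phi]$ and $f=(\Sigma+\lambda\Id)^{-1/2}\phi$. By \eqref{eq:lev}, the lemma applies to $f\otimes f$ with $\sigma^2=m$, and gives
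\begin{equation}\label{eq:white}
\tfrac12(\Sigma+\lambda\Id)\preceq\hE_0[\phi\otimes\phi]+\lambda\Id\preceq\tfrac32(\Sigma+\lambda\Id).
\end{equation}
The same argument applies to $\psi$, with $1$ in place of $\lambda$. Hence
\begin{equation}\label{eq:feat}
\|\Phi\|^2\le2m,\quad\|\Psi\|^2\le2d\quad(\mu\text{-a.s.}),\qquad
\E_\mu[\Phi\otimes\Phi]\preceq2\Id,\quad\E_\mu[\Psi\otimes\Psi]\preceq2\Id .
\end{equation}
Next apply the lemma to $\Phi\otimes\Phi$ and to $\Phi\otimes\Psi$, with $\sigma^2=4m$. Apply it also to $\Phi\otimes\Psi$ as a vector in the Hilbert--Schmidt space, with $\sigma^2=4md$. We obtain
\begin{equation}\label{eq:Z}
\hE_j[\Phi\otimes\Phi]\preceq3\Id\quad(j=2,3),\qquad
\|Z_j\|\le8\rho_m,\quad\|Z_j\|_\HS\le8\sqrt d\,\rho_m\quad(j=1,2).
\end{equation}

\paragraph{Step 2: Cross Terms}

\begin{lem}\label{lem:cross}
Let $j\in\{2,3\}$. Let $T:\tilde\cH\oplus\mathbb R\to\cH$ be determined by the blocks before $j$, with $\|T\|\le1$ and $\|T\|_\HS^2\le d$. For $i$ in block $j$, put $p_i=\|T^*\Phi(x_i)\|^2/(dN)$. Outside the failure events of Step~1 and of two further applications of Lemma~\ref{lem:bern}, these weights sum to at most $3$, and
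\[
|\ip{T\theta,Z_j\theta}|\le16\rho_d\Big(\|\theta\|^2+\sum_{i\in\text{block }j}p_i\ip{\Psi(z_i),\theta}^2\Big)\qquad\text{for all }\theta .
\]
\end{lem}

\begin{proof}
By \eqref{eq:Z}, $\sum_ip_i\le3\|T\|_\HS^2/d\le3$. Let
\[
\chi=T^*\Phi,\qquad W=\Id+d^{-1}\E_\mu[\|\chi\|^2\,\Psi\otimes\Psi],\qquad\Psi'=W^{-1/2}\Psi,
\]
and define $\hat W$ like $W$, with $\hE_j$ in place of $\E_\mu$. By \eqref{eq:feat} and the definition of $W$,
\[
\|\chi\|^2\le2m,\quad\|\Psi'\|^2\le2d,\quad\E_\mu[\chi\otimes\chi]\preceq2\Id,\quad
\E_\mu[\|\chi\|^2\,\Psi'\otimes\Psi']\preceq d\,\Id .
\]
So Lemma~\ref{lem:bern} applies to $\chi\otimes\Psi'$ with $\sigma^2=4d$, and yields $\|T^*Z_jW^{-1/2}\|\le8\rho_d$.

The positive operator $d^{-1}\|\chi\|^2\Psi'\otimes\Psi'$ has Hilbert--Schmidt norm at most $4m$ and mean at most $\Id$. The lemma applies to it with $\sigma^2=4m$, and yields $\|W^{-1/2}(\hat W-W)W^{-1/2}\|\le8\rho_m\le1/2$. Thus $\Id\preceq W\preceq2\hat W$, and
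\[
|\ip{T\theta,Z_j\theta}|\le8\rho_d\,\|\theta\|\,\|W^{1/2}\theta\|\le16\rho_d\ip{\theta,\hat W\theta}.\qedhere
\]
\end{proof}

\paragraph{Step 3: The Operator $MY$ Is Small}
By the definition of $M$,
\begin{equation}\label{eq:M}
\|M\|\le1,\qquad\|M^{1/2}S\|^2=\rho^2\|\Id-M\|\le\rho^2 .
\end{equation}
With $y=Ue/\|e\|^2$, we have $Y=U(\Id-\Pi)-Z_1\Pi=y\otimes e-Z_1\Pi$.

Let $\theta_*=\theta_{q_*}$. By \eqref{eq:coords}, $\|\theta_*\|^2\le3$ and $(\Id-\Pi)\theta_*=e/\|e\|^2$. The Bellman equation gives $U\theta_*=0$. Therefore
\[
y=-U\Pi\theta_*=Z_1\Pi\theta_*-S\theta_*,
\]
and \eqref{eq:Z} and \eqref{eq:M} give $\|My\|\lesssim\rho_m$. Since $\|e\|\le1$, the operators $T_2=MY$ and $T_3=M(Y+Z_2)$ satisfy
\begin{equation}\label{eq:T}
\|T_j\|\le c\rho_m,\qquad\|T_j\|_\HS\le c\sqrt d\,\rho_m .
\end{equation}

\paragraph{Step 4: Expanding the Loss}
Write $\theta=\theta_q$. Since $U_j-S=Y+Z_j$,
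\begin{align*}
\sum_{j=2}^3\hE_j[h_j^q\,\hR q]
&=-\ip{MS\theta,U_2\theta}+\ip{M(U_2-S)\theta,U_3\theta}\\
&=\ip{M(U_2-S)\theta,(U_3-S)\theta}-\|M^{1/2}S\theta\|^2\\
&=\|M^{1/2}Y\theta\|^2+\ip{T_2\theta,Z_2\theta}+\ip{T_3\theta,Z_3\theta}-\|M^{1/2}S\theta\|^2 .
\end{align*}
Each $T_j$ is determined by the blocks before $j$. Apply Lemma~\ref{lem:cross} to $T_j/(c\rho_m)$ to define $p_i$ on blocks $2$ and $3$. Put $p_i=1/N$ on block $0$, and $p_i=0$ elsewhere. Then $\sum_ip_i\le7$, and $\|\theta\|^2\le\Omega(q)$ by \eqref{eq:coords}.

The two cross terms are $O(\rho_m\rho_d\,\Omega(q))=O(\rho^2\Omega(q))$. By \eqref{eq:M}, $\|M^{1/2}S\theta\|^2\le\rho^2\|\theta\|^2$. Finally, by \eqref{eq:Z}, \eqref{eq:M} and \eqref{eq:T},
\[
\eta\sum_{j=2}^3\hE_j[(h_j^q)^2]\le3\eta\big(\|MS\theta\|^2+\|T_3\theta\|^2\big)\lesssim\eta\rho_m^2\|\theta\|^2=\rho^2\|\theta\|^2 .
\]
Substituting into \eqref{eq:G} proves \eqref{eq:power}. \qed

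\section{Proof of the Dual Bound in Theorem~\ref{thm:main}}

\paragraph{Part (i)}
On the event of Theorem~\ref{thm:valid}, $\pen_\nu(q_*)\le0$ for every triple and every $\nu\ge0$. Evaluating at $q_*$ gives $\hat F^-(\nu)\le J_*\le\hat F^+(\nu)$. The remaining interval in Algorithm~1 fails with probability at most $\delta/2$.

\paragraph{Part (ii)}
We continue on the event of Appendix~\ref{app:power}. Let $w=(\hE_0[\phi\otimes\phi]+\lambda\Id)^{1/2}\omega$. Then $\omega(x)=\ip{w,\Phi(x)}$, and \eqref{eq:white} gives $\|w\|^2\le\frac32(\|\omega\|_2^2+\lambda\|\omega\|_\cH^2)$. It suffices to prove that
\[
|\hat{\mathcal C}|\lesssim A:=I_\cQ(\omega;\mu)+\rho\|w\| .
\]
For a vector $u$ determined by earlier blocks, Lemma~\ref{lem:bern} applies to $\ip{u,\Phi}\Psi$ with $\sigma^2=4d\|u\|^2$. Our last two applications give
\[
\|Z_1^*w\|\le8\rho\|w\|,\qquad\|Z_2^*\hat w\|\le8\rho\|\hat w\| .
\]
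Put $t=\E_\mu[\omega(x)r]$ and $b=\ell-te-U^*w$. Then
\[
b=\Gamma^{-1/2}\Big(B\big(\tilde\phi_0+\E_\mu[\omega(x)(\gamma\tilde\phi(x')-\tilde\phi(x))]\big),\ 0\Big),
\qquad\text{so}\qquad\|b\|\le I_\cQ(\omega;\mu).
\]
As $\Pi e=0$, we have $S^*w-\Pi\ell=\Pi(Z_1^*w-b)$. The objective in \eqref{eq:ridge} is thus $O(A^2)$ at $w$, and hence also at its minimizer $\hat w$. With $v=w-\hat w$, it follows that
\[
\rho\|\hat w\|\lesssim A,\qquad
\rho^2\|M^{-1/2}v\|^2=\rho^2\|v\|^2+\|S^*v\|^2\lesssim A^2 .
\]

Take any $q\in\tilde\cH$ and write $\theta=\theta_q$. By \eqref{eq:coords} and $U=S+Y$,
\[
\hat J(q)-t=\ip{\ell-te,\theta}-\ip{\hat w,U_2\theta}
=\ip{b+S^*v-Z_2^*\hat w,\ \theta}+\ip{v,Y\theta}.
\]
The Cauchy--Schwarz inequality gives
\[
|\hat J(q)-t|\le c_1A\big(\|\theta\|+\|M^{1/2}Y\theta\|/\rho\big).
\]
Now use $1\le\|\theta\|\le\Omega(q)$, the inequality $s\le1+s^2$, and \eqref{eq:power}. We get
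\[
|\hat J(q)-t|\le c_1A\big(G(q)/\rho^2+c_2\,\Omega(q)\big).
\]
Choose $\alpha=c_1A/\rho^2$, $\beta=c_1c_2A$ and $\nu_i=\beta p_i$. The right side equals
\[
\pen_\nu(q)+\alpha\rho^2/d+\beta\Big(2+\sum_ip_i\Big)\le\pen_\nu(q)+c_3A .
\]
Since $q$ was arbitrary, $\hat F^+(\nu)\le t+c_3A+\hat\tau$ and $\hat F^-(\nu)\ge t-c_3A-\hat\tau$. By \eqref{eq:Z}, $\hat\tau\le\frac52\rho\|\hat w\|\lesssim A$. Hence $|\hat{\mathcal C}|\lesssim A$.

\paragraph{Part (iii)}
Let $d$ be the least power of two that is at least $5B^2$. If $c_0$ is large enough, then $d\le N/(256L)$. Let $m$ be the largest power of two not exceeding
\[
\min\Big\{\max\big\{d,\ \|\omega\|_\cH^2/\|\omega\|_2^2\big\},\ \frac N{256L}\Big\},
\]
reading the ratio as $+\infty$ if $\|\omega\|_2=0$. The triple $(d,m,1/m)$ is admissible, and
\begin{align*}
m^{1/4}\|\omega\|_2&\le d^{1/4}\|\omega\|_2+\sqrt{\|\omega\|_2\|\omega\|_\cH},\\
m^{-1/4}\|\omega\|_\cH&\lesssim\sqrt{\|\omega\|_2\|\omega\|_\cH}+(L/n)^{1/4}\|\omega\|_\cH .
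\end{align*}
Multiplying by $d^{1/4}\sqrt{L/n}$ and applying (ii) gives \eqref{eq:main}. \qed

\section{Proof of the Lower Bound in Theorem~\ref{thm:lower}}

Symbols introduced in this appendix are local to it. Call the three terms of the bound $t_1,t_2,t_3$. It suffices to obtain, up to the stated factor, $\min(1,t_1)$, $\min(1,t_2)$ and $\min(1,t_3)$ in the respective cases
\begin{enumerate}
\item[(I)] $B\ge\sqrt n$ or $C_\cH/C_2\le B$;
\item[(II)] $B<C_\cH/C_2\le\sqrt n$;
\item[(III)] $B<\sqrt n<C_\cH/C_2$.
\end{enumerate}
In our units $r_{\max}=1/4$. The initial state is $s_0$, and $\bot$ is an absorbing state with zero reward and $\tilde\phi(\bot)=0$. The vectors $e_1,e_2,\dots$ are orthonormal.

\subsection{Case (I): Unvisited States}

Let $u=\min(1/4,B/\sqrt n)$ and $t=\min(C_2,1/(2u))$. Add states $1,\dots,2n$, and let every state move to $\bot$. Set $\tilde\phi(j)=e_j$ and $\tilde\phi(s_0)=\frac t{2n}\sum_je_j$, which has norm at most $1$. Take $k\equiv1$. In the reference model all rewards vanish, and $\mu$ is uniform on $1,\dots,2n$. The weight $\omega\equiv t$ has zero imbalance, and both of its norms equal $t\le C_2$.

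Fix any design $x_1,\dots,x_n$ on these states. Give reward $u$ to $n$ unvisited states, and reward $tu/2$ to $s_0$. The new model has $\|q_*\|_{\tilde\cH}=u\sqrt n\le B$ and $J_*=tu/2$. On this design it produces the same data as the reference model. A correct interval therefore contains both $0$ and $tu/2\ge\min(1,t_1)/8$ with probability at least $1-2\delta$. Averaging over the design finishes this case.

\subsection{Cases (II) and (III): Hidden Signs}

Let $d=\lfloor B^2\rfloor$ and $p=\log_2(200d)$, and let $\kappa>0$ be a small absolute constant. We use $d$ groups of $K$ cells each. Put $m=dK$ and $\zeta=2n/m$, and choose
\begin{align*}
\text{(II)}\quad&K=\lfloor C_\cH^2/(C_2^2d)\rfloor,&&a^2=\kappa/(p\zeta\sqrt K);\\
\text{(III)}\quad&K=\lceil(p/\kappa)(2n/d)^{3/2}\rceil,&&a=1 .
\end{align*}
In case (II), $\zeta\ge2$, $m\asymp C_\cH^2/C_2^2$ and $a^2=\kappa\sqrt{md}/(2pn)$. In case (III), $\zeta\le\kappa/p$, $K\zeta^3\le\kappa^2/p^2$ and $m\asymp pn^{3/2}/\sqrt d$. Set
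\[
t=\min\Big\{1,\ \frac{aC_2}{800},\ \frac{aC_\cH}{800\sqrt m}\Big\}.
\]
Then $t\gtrsim\min(1,t_2/\sqrt p)$ in case (II), and $t\gtrsim\min(1,t_3/\sqrt p)$ in case (III). We show that the length must reach $t/8$.

\paragraph{States and Kernels}
Each cell is a copy of $[0,1]$. Each group $g$ also has two exit states $(g,\pm1)$. A state in a cell of group $g$ has reward zero and moves to one of these exits. The exits and $s_0$ move to $\bot$. Set $\tilde\phi(g,\pm1)=\pm e_g$ and $\tilde\phi(s_0)=\frac td\sum_ge_g$, with $\tilde\phi=0$ elsewhere. Let $k(x,\bar x)=1$ if $x$ and $\bar x$ lie in the same cell, and $0$ otherwise.

\paragraph{Reference Problems}
All rewards vanish, so $q_*=0$. In case (II), every cell is \emph{active}. In case (III), each cell is independently a \emph{decoy} with probability $\zeta$, and is active otherwise. An active cell has intensity $\zeta$ and an independent uniform sign $\sigma$, and the exit sign from each of its states has mean $a\sigma$. A decoy has intensity $1$ and a fair exit sign. The law $\mu$ picks a cell with probability proportional to its intensity, and then a uniform point in it.

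Call the problem \emph{good} if the total intensity is at most $400n$ and each group has at least $K/2$ active cells. This always holds in case (II). In case (III), the mean total intensity is at most $4n$. A group has more than $K/2$ decoys with probability at most $(4\zeta)^{K/2}\le2^{-p}$. So the problem is good with probability at least $0.98$.

In a good problem, the active cells of group $g$ have mass $\mu_g\ge1/(400d)$. Define $\omega=-2t\sigma/(ad\mu_g)$ on these cells, and $\omega=0$ elsewhere. Then
\[
\E_\mu[\omega(x)(\gamma\tilde\phi(x')-\tilde\phi(x))]=-\frac td\sum_ge_g=-\tilde\phi(s_0),
\]
so $I_\cQ(\omega;\mu)=0$. Also $|\omega|\le800t/a$, which gives $\|\omega\|_2\le C_2$ and $\|\omega\|_\cH\le C_\cH$.

\paragraph{The First Experiment}
Draw a reference problem. In each cell draw a Poisson number of uniform points, with mean equal to the intensity. List all the points in random order, and call this list the design. Draw their exit signs.

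Let $\mathcal N$ be the event that there are at least $n$ points. On $\mathcal N$, give the first $n$ transitions to the interval procedure. Given the problem and $\mathcal N$, these are i.i.d.\ from $\mu$. The total intensity is at least $2n$, so Chebyshev's inequality gives $\Pr(\mathcal N)\ge1-2/n\ge0.99$.

Given the design, the cells are independent. In a cell with $u$ points, the signs $y_1,\dots,y_u$ have the following density with respect to fair signs:
\[
\Lambda=1-v_u+v_u\Lambda_u,\qquad
\Lambda_u=\tfrac12\prod_{i\le u}(1+ay_i)+\tfrac12\prod_{i\le u}(1-ay_i).
\]
Here $v_u$ is the conditional probability that the cell is active. Let $\mathcal L_g$ be the product of these densities over group $g$. Write $\Pr_0$ and $\E_0$ for the law with the same design distribution and fair signs.

\begin{lem}\label{lem:lr}
If $\kappa$ is small enough, then $\Pr_0(\mathcal L_g<1/2)\le1/(100d)$.
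\end{lem}

\begin{proof}
By Taylor's theorem, $s^{-p}\le1-p(s-1)+p^2(s-1)^2\min(s,1)^{-p-2}$ for $s>0$. Since $\E_0\Lambda=1$,
\[
\E_0\Lambda^{-p}\le1+p^2D,\qquad D=\E_0\big[(\Lambda-1)^2\min(\Lambda,1)^{-p-2}\big].
\]

In case (II), $\Lambda=\Lambda_u\ge(1-a^2)^{u/2}$ by the AM--GM inequality. Moreover,
\[
\E_0[(\Lambda_u-1)^2\mid u]=\sum_{j\ge2,\ j\text{ even}}\binom uja^{2j}\le\binom u2a^4(1+a^2)^u .
\]
Let $h=(1+a^2)(1-a^2)^{-(p+2)/2}$. Since $\zeta pa^2\le\kappa$ and $\zeta\ge2$, we have $h-1\lesssim pa^2$. The count $u$ is Poisson with mean $\zeta$, so
\[
D\le a^4\,\E\Big[\binom u2h^u\Big]=\tfrac12a^4\zeta^2h^2e^{\zeta(h-1)}\lesssim a^4\zeta^2=\frac{\kappa^2}{p^2K}.
\]

In case (III), $\Lambda=1$ when $u\le1$. For $u\ge2$, Bayes' rule gives $v_u\le e\zeta^{u-1}$ and $\Pr(\text{count}=u)\,v_u\le\zeta^u/u!$. Hence $\Lambda\ge1-e\kappa/p$, so $\min(\Lambda,1)^{-p-2}\lesssim1$. Also $\E_0[(\Lambda_u-1)^2\mid u]\le2^{u-1}$. Thus
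\[
D\lesssim\sum_{u\ge2}\frac{\zeta^u}{u!}\,\zeta^{u-1}2^{u-1}\lesssim\zeta^3\le\frac{\kappa^2}{p^2K}.
\]

In both cases $\E_0\mathcal L_g^{-p}\le(1+c\kappa^2/K)^K\le2$. Markov's inequality bounds the probability by $2^{1-p}=1/(100d)$.
\end{proof}

\paragraph{The Second Experiment}
Draw the design from the same distribution, and draw independent fair bits $b_1,\dots,b_d$. If $b_g=1$, give group $g$ fair signs. If $b_g=0$, draw its signs from the density proportional to $(\mathcal L_g-1/2)_+$. The normalizing constant is at least $1/2$. After averaging over $b_g$, the density of the signs in group $g$ is therefore at most $\max(\mathcal L_g,1/2)$. By Lemma~\ref{lem:lr}, the laws of the design and signs in the two experiments are within total variation
\[
\sum_g\E_0(1/2-\mathcal L_g)_+\le1/200 .
\]

Now condition on the design, the bits, and the signs in the groups with $b_g=0$. The design points are almost surely distinct. Define a model in which each design point of such a group moves deterministically to its drawn exit, and every other cell state has a fair exit. Let
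\[
q=\tfrac14\Big\langle\sum_gb_ge_g,\ \tilde\phi\Big\rangle,
\]
and let the rewards at $s_0$ and at the exits equal the values of $q$ there.

This $q$ solves the Bellman equation. Indeed, at a cell state either both exits have value zero, or they have opposite values and are equally likely. Hence $q_*=q$, with $\|q_*\|_{\tilde\cH}\le\sqrt d/4\le B$ and $J_*=t\sum_gb_g/(4d)$. The conditional law of the data is that of this model under a fixed design, so Assumption~\ref{ass:data} holds.

\paragraph{Conclusion}
We have $\sum_gb_g\ge d/2$ with probability at least $1/2$, independently of the design. Consider the event that $\mathcal N$ holds and the interval meets $[t/8,\infty)$. By correctness, it has probability at least $0.99\cdot0.5\cdot0.9$ in the second experiment, and so at least $0.44$ in the first.

In the first experiment, the probability that $\mathcal N$ holds and the interval misses $0$ is at most $0.1$. Therefore, with probability at least $0.44-0.1-0.02>1/4$, the problem is good, $\mathcal N$ holds, and the length is at least $t/8$. Some good problem then has length at least $t/8$ with probability at least $1/4$ under i.i.d.\ sampling. \qed

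\section{Proof of Proposition~\ref{pro:example}}

Take $\gamma=1/2$, one action, zero rewards, and states $s_0,s_+,s_-,1,\dots,n$. The family is indexed by the subsets $A\subset\{1,\dots,n\}$ of size $n/2$. The initial state $s_0$ moves to a uniform element of $A$. Elements of $A$ move to $s_+$, the other numbered states move to $s_-$, and $s_\pm$ are absorbing. The law $\mu$ puts mass $1/3$ on each of $s_0$ and $s_+$, and spreads the rest evenly over $1,\dots,n$. Then $\omega_*$ equals $3$ on $\{s_0\}\cup A$, equals $3/2$ at $s_+$, and vanishes elsewhere. This gives (i).

Let $\tilde k(x,\bar x)=f(x)f(\bar x)$, where $f(s_0)=1/8$, $f(s_+)=0$, $f(s_-)=1$, and $f=1/4$ on the numbered states. Then $\pm f\in\cQ$. The residual $\hR f$ vanishes on transitions from $s_0$ and $s_+$. At a numbered state $j$ it equals $\sigma_j/4$, where $\sigma_j=1$ for $j\in A$ and $\sigma_j=-1$ otherwise.

Draw $A$ uniformly at random. The $x_i$ are independent of $A$, and $\E\sigma_j\sigma_l=-1/(n-1)$ for $j\ne l$. For any kernel bounded by $1$, it follows that
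\[
\E\Big\|\frac1n\sum_i\hR f(z_i)\phi(x_i)\Big\|_\cH^2
\le\frac1{16}\Big(\frac1{3n}+\frac1{9n}+\frac1{9(n-1)}\Big)\le\frac1{16n}\le\frac{\varepsilon_n^2}{16}.
\]
By Markov's inequality, there is an $A$ for which both $f$ and $-f$ satisfy \eqref{eq:kbl} with probability at least $15/16$. On that event the primal interval contains $J(\pm f)=\pm1/8$. \qed

\end{document}
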